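\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\a{\boldsymbol{a}}
\def\q{\boldsymbol{q}}
\def\w{\boldsymbol{w}}
\def\vv{\boldsymbol{v}}
\def\cc{\boldsymbol{c}}
\def\R{\mathbb{R}}
\def\HM{\mathrm{HM}}
\def\HMP{\mathrm{HM}_{\mathrm{Peak}}}
\def\eps{\varepsilon}

\title{Two Questions Make the Peak-Oriented\\ Houtman--Maks Index NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many survey questions it takes to make the peak-oriented Houtman--Maks index hard to compute. Although the classical index is computable in polynomial time for two goods, we show that the peak-oriented index is NP-hard for two questions, even if the peak is known. With two questions and $n$ rounds, we compute the index in time $n^{O(\sqrt n)}$, approximate it within a factor $3/4$ in polynomial time, and compute it in polynomial time if the peak must lie on the boundary of the answer space. Under the Exponential Time Hypothesis, time $2^{o(\sqrt n)}$ is impossible for two questions, and time $2^{o(n)}$ is impossible for three or more.

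\medskip
\noindent\textbf{Keywords:} Revealed preference $\cdot$ Peak-oriented rationalizability $\cdot$ Houtman--Maks index $\cdot$ Computational complexity $\cdot$ Planar separators

\noindent\textbf{JEL Classification:} D11; C63
\end{abstract}

\section{Introduction}

Two goods are a special case in revealed preference theory. In general, rationalizability requires the absence of revealed preference cycles of every length, as expressed by the generalized axiom of revealed preference (GARP) \citep{afriat}. With two goods, it is enough to inspect pairs of observations \citep{rose,banerjee}. This has a computational consequence for the index of \citet{houtman}, the largest share of the observations that can be jointly rationalized. The index is NP-hard in general \citep{smeulders}, and \citet{boodaghians} locate the threshold: it is computable in polynomial time for two goods and NP-hard for three.

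For surveys, \citet{seror} replaces monotone preferences by preferences with a peak. He defines peak-oriented rationalizability and a corresponding Houtman--Maks index, which we recall in Section~\ref{sec:prelim}. \citet{hehu} test rationalizability in polynomial time and prove that the index is NP-hard. Their reduction uses $T+1$ questions to produce $2T+1$ rounds, so it does not cover a short questionnaire that is answered many times. Exact methods for the classical index rely on integer programming \citep{demuynck,hehu2}.

This leaves a question about survey length: how many questions make the peak-oriented index hard? The classical threshold suggests three. Indeed, with two questions the peak divides the plane into four quadrants, and the rounds in each quadrant form an ordinary two-good dataset. In Section~\ref{sec:poly}, we show that any three rationalizable quadrants fit together. For two questions, this gives a polynomial-time $3/4$-approximation, and an exact polynomial-time algorithm for peaks on the boundary. The fourth quadrant, however, lets revealed preference travel around the peak and return to its starting point. Spirals around a satiation point were already considered by \citet{georgescu}. Our main result, in Section~\ref{sec:hard}, is that such cycles can encode satisfiability: \emph{the index is NP-hard with two questions, even when the peak is known}.

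We also determine how hard the problem is. Section~\ref{sec:subexp} computes the two-question index for $n$ rounds in time $n^{O(\sqrt n)}$. Under the Exponential Time Hypothesis (ETH), our reduction shows that the exponent is optimal up to a logarithmic factor. Section~\ref{sec:three} shows, again under ETH, that three questions admit no $2^{o(n)}$-time algorithm. Two questions thus remain a special case, but the advantage is subexponential time rather than polynomial time.

\textbf{Notation:} We write $[n]$ for $\{1,\ldots,n\}$ and $\langle\cdot,\cdot\rangle$ for the inner product. Inputs are rational, and running times omit factors polynomial in the input length. Repeated rounds are counted with multiplicity.

\section{The Peak-Oriented Houtman--Maks Index}\label{sec:prelim}

A survey with $m$ questions has answer space $X=\prod_{j\in[m]}[0,M_j]$. A dataset $D$ consists of $n$ rounds. Round $i$ has an answer $\q^i\in X$ and a budget $\{\x\in X\mid\langle\a^i,\x-\q^i\rangle=0\}$. As in \citet{seror} and \citet{hehu}, no coordinate of $\a^i$ vanishes, and the budget meets the interior of $X$. For $\sigma\in\{+,-\}$, let
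\[
O^i_\sigma:=\bigl\{\x\in X\bigm|\sigma a^i_j(x_j-q^i_j)\ge0\text{ for }j\in[m]\bigr\},\qquad C^i:=O^i_+\cup O^i_-.
\]
Fix $\y\in X$, and let $J(\y):=\{i\mid \q^i\ne\y,\ \y\in C^i\}$. For $i\in J(\y)$, there is a unique sign $\sigma=\sigma^i(\y)$ with $\y\in O^i_\sigma$. Put
\[
f_i(\x):=\sigma^i(\y)\langle\a^i,\q^i-\x\rangle,
\]
so that $f_i(\y)<0$. For distinct $i,k\in J(\y)$, we draw an \emph{arc} $i\to k$ if $f_i(\q^k)\ge0$, and call it \emph{strict} if $f_i(\q^k)>0$. A set $S\subseteq J(\y)$ \emph{satisfies GARP} if no directed cycle in $S$ contains a strict arc.

Peak-oriented rationalizability asks for a continuous concave utility that explains the answers, with supporting supergradients that point toward its peak in every coordinate. We use it only through the following characterization.

\begin{theorem}[{\citealp[Theorem~2]{seror}; see \citealp[Theorem~1]{hehu}}]\label{thm:seror}
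A set $S$ of rounds is peak-oriented rationalizable if and only if, for some $\y\in X$, the set $\{i\in S\mid\q^i\ne\y\}$ is contained in $J(\y)$ and satisfies GARP.
\end{theorem}

We call such a point $\y$ a \emph{peak} for $S$. The largest number of rounds with peak $\y$ is
\[
\HM(D,\y):=\bigl|\{i\mid\q^i=\y\}\bigr|+\max\bigl\{|S|\bigm|S\subseteq J(\y)\text{ satisfies GARP}\bigr\}.
\]
The index is $\HMP(D)/n$, where $\HMP(D):=\max_{\y\in X}\HM(D,\y)$. If $m=1$, the index equals one: with peak $0$, an arc $i\to k$ just means $q^i\le q^k$.

The value $\HM(D,\y)$ depends on $\y$ only through the signs of the numbers $y_j-q^i_j$. Let $Y_j$ consist of $0,M_j,q^1_j,\ldots,q^n_j$ and the midpoints between consecutive values in this set. For $m=2$, it therefore suffices to examine the $O(n^2)$ \emph{candidate peaks} in $Y_1\times Y_2$. Every boundary point of $X$ is represented by a candidate on the boundary.

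\section{Polynomial-Time Algorithms for Two Questions}\label{sec:poly}

Let $m=2$, fix $\y$, and translate it to the origin. The \emph{class} $\kappa(i)\in\{+,-\}^2$ of a round $i\in J(\y)$ is the sign vector of $\nabla f_i$. The answer $\q^i$ lies in the closed quadrant $Q_{\kappa(i)}$ with these signs. Two classes are \emph{adjacent} if they differ in exactly one sign.

Each class is a classical two-good dataset. Indeed, after reflecting the axes so that the class is $(+,+)$, we may use $\nabla f_i$ as the price vector and $\cc-\q^i$ as the bundle, for a large fixed vector $\cc$. The arcs are then the usual revealed preference relation. The next lemma shows when the classes can be combined.

\begin{lemma}\label{lem:glue}
Suppose that each class of $S\subseteq J(\y)$ satisfies GARP, and that some two adjacent classes are joined by no arc in $S$. Then $S$ satisfies GARP.
\end{lemma}

\begin{proof}
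For a nonempty class $\kappa$ of $S$, Afriat's theorem gives numbers $U_i$ and $\eta_i>0$ such that $U_k\le U_i-\eta_if_i(\q^k)$ for all $i,k$ in the class. Define $G_\kappa(\x):=\max_i\{\eta_if_i(\x)-U_i\}$ on $Q_\kappa$. Then $G_\kappa(\q^i)=-U_i$, and hence
\begin{equation}\label{eq:G}
f_i(\x)\ge0\ \Rightarrow\ G_\kappa(\x)\ge G_\kappa(\q^i),\qquad
f_i(\x)>0\ \Rightarrow\ G_\kappa(\x)>G_\kappa(\q^i).
\end{equation}
For an empty class, let $G_\kappa(\x):=|x_1|+|x_2|$. Each $G_\kappa$ is strictly increasing in $|x_1|$ and $|x_2|$. After we subtract $G_\kappa(\mathbf 0)$, it maps each of the two half-axes of $Q_\kappa$ bijectively onto $[0,\infty)$. These properties and \eqref{eq:G} survive composition with an increasing bijection of $[0,\infty)$.

Number the classes $1,2,3,4$ in cyclic order so that no arc joins classes $4$ and $1$. By such compositions, we successively make $G_2$ agree with $G_1$, $G_3$ with $G_2$, and $G_4$ with $G_3$, each on the common half-axis. It suffices to show that $G_{\kappa(i)}(\q^i)$ weakly increases along arcs and strictly increases along strict arcs.

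Within a class, this is \eqref{eq:G}. Opposite classes are joined by no arc, since there
\begin{equation}\label{eq:opposite}
f_i(\q^k)=f_i(\mathbf 0)+\langle\nabla f_i,\q^k\rangle\le f_i(\mathbf 0)<0.
\end{equation}
Finally, let $i\to k$ join adjacent classes, and let $\z$ be the projection of $\q^k$ onto their common half-axis. In the remaining coordinate, $\q^k$ and $\nabla f_i$ have weakly opposite signs, so $f_i(\z)\ge f_i(\q^k)$. Therefore
\[
G_{\kappa(i)}(\q^i)\le G_{\kappa(i)}(\z)=G_{\kappa(k)}(\z)\le G_{\kappa(k)}(\q^k),
\]
and the first inequality is strict if the arc is strict.
\end{proof}

The second hypothesis cannot be dropped. Take the round with answer $(2,1)$ and $f(\x)=x_1+4x_2-6$, together with its three rotations by multiples of $90^\circ$. These rounds belong to four different classes, and their arcs form a strict cycle of length four with no chord.

\begin{theorem}\label{thm:poly}
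For two questions, the following can be computed in polynomial time:
\begin{enumerate}
\item[(a)] a peak-oriented rationalizable set of at least $\frac34\HMP(D)$ rounds;
\item[(b)] $\HM(D,\y)$ for a given boundary point $\y$ of $X$, and its maximum over the boundary.
\end{enumerate}
\end{theorem}

\begin{proof}
First, for fixed $\y$, we find a largest subset $S_\kappa$ of each class $\kappa$ that satisfies GARP. This is the two-good problem of \citet{boodaghians}. They assume that there are no ties, so we give a variant of their argument that allows them.

For two goods and positive prices, GARP holds if and only if it holds for every pair of observations \citep{banerjee}. Reflect the class to $(+,+)$. Let $s_i$ be the slope of budget line $i$, and let $s_{ik}$ be the slope of the segment from $\q^i$ to $\q^k$. Rounds with $q^i_1=q^k_1$ never form a violating pair. The other violating pairs are exactly the pairs comparable under
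\[
i\prec k\quad\Longleftrightarrow\quad q^i_1<q^k_1,\quad s_i\le s_{ik}\le s_k,\quad s_i<s_k.
\]
If $i\prec k\prec k'$, then $s_{ik'}$ lies between $s_{ik}$ and $s_{kk'}$, so $i\prec k'$. Thus $S_\kappa$ is a maximum antichain of a partial order, which can be found by bipartite matching \citep{fulkerson}.

Clearly,
\begin{equation}\label{eq:upper}
\HM(D,\y)\le\bigl|\{i\mid\q^i=\y\}\bigr|+\sum_\kappa|S_\kappa|.
\end{equation}
By Lemma~\ref{lem:glue}, the union of the three largest sets $S_\kappa$ satisfies GARP. Adding the rounds with $\q^i=\y$ and maximizing over the candidate peaks proves (a).

For (b), assume by symmetry that $\y=\mathbf 0$ and $X\subseteq\{x_1\ge0\}$. The answers in classes $(-,+)$ and $(-,-)$ then lie on opposite vertical half-axes, so \eqref{eq:opposite} applies to these two classes. By Lemma~\ref{lem:glue}, equality holds in \eqref{eq:upper}.
\end{proof}

\section{A Subexponential-Time Algorithm for Two Questions}\label{sec:subexp}

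The revealed preference graph can be dense even when $m=2$, so planar separators do not apply to it directly. We instead certify GARP by a triangulation with $O(n)$ triangles that obeys only local rules. Searching over the separators of an unknown planar structure is an established technique \citep{marxpilipczuk,marxmiltzmann}. What we need to supply is the certificate.

Fix $\y$ and write $J=J(\y)$. For $i\in J$, let $\ell_i:=\{f_i=0\}$ and $H_i:=\{f_i\le0\}$, both taken in $\R^2$. Let $Z$ be a rectangle that contains $X$ in its interior. Let $V$ consist of the answers and of the points of $Z$ where two nonparallel lines meet, among the $\ell_i$ and the side lines of $Z$. Then $|V|=O(n^2)$.

A \emph{color} is either a pair $(r,i)\in[n]\times J$ or the pair $(n+1,0)$. Colors are ordered lexicographically, and the first entry is called the \emph{rank}. A \emph{mark} at an answer $\vv$ is a triple $(r,i,i')\in[n]\times J\times J$ with $\vv\in\ell_i\cap\ell_{i'}$. It has rank $r$ and \emph{wedge} $H_i\cap H_{i'}$.

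\begin{definition}
A \emph{certificate} is a triangulation of $Z$ with vertices in $V$, with a color on each triangle and one mark at each of some vertices that are answers, such that:
\begin{enumerate}
\item[(C1)] if two triangles of different colors share an edge, and the smaller color is $(r,i)$, then the edge lies on $\ell_i$;
\item[(C2)] if a vertex has a mark of rank $r$ and wedge $W$, then each triangle at that vertex either has rank greater than $r$ and lies in $W$, or has rank $r$ and misses the interior of $W$.
\end{enumerate}
The certificate \emph{accepts} $k\in J$ if $\q^k$ has a mark whose wedge is contained in $H_k$.
\end{definition}

\begin{lemma}\label{lem:cert}
The rounds accepted by a certificate satisfy GARP. Conversely, if $S\subseteq J$ satisfies GARP, then some certificate with at most $6n+2$ triangles accepts every round of $S$.
\end{lemma}

\begin{proof}
Given a certificate, let $E_r$ be the union of the closed triangles of rank greater than $r$. We first show that $E_r$ is convex. Consider a line that avoids $V$. It differs from every $\ell_i$, because $\q^i\in V\cap\ell_i$. List the colors of the triangles that it crosses. If a maximal run of one color $(r',i)$ had larger colors on both sides, then by (C1) the line would meet $\ell_i$ twice, which is impossible. Hence the colors first weakly increase and then weakly decrease, and the line meets $E_r$ in an interval. Pairs of points spanning such a line are dense in $E_r\times E_r$, and $E_r$ is closed. Thus $E_r$ is convex.

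Let $k$ be accepted through a mark of rank $r_k$ and wedge $W$. The cone $W$ contains $\y$ in its interior, so some triangle at $\q^k$ meets the interior of $W$. By (C2), $\q^k\in E_{r_k}$, and near $\q^k$ the set $E_{r_k}$ lies in $W\subseteq H_k$. Since $\q^k\in\ell_k$, convexity gives $E_{r_k}\subseteq H_k$.

Now let $k'$ also be accepted. If $r_{k'}\ge r_k$, then $\q^{k'}\in E_{r_{k'}}\subseteq E_{r_k}$, so $f_k(\q^{k'})\le0$. If $r_{k'}>r_k$, then by (C2) $\q^{k'}$ is interior to $E_{r_k}$, so $f_k(\q^{k'})<0$. Ranks therefore weakly decrease along arcs and strictly decrease along strict arcs. This proves GARP.

Conversely, let $S$ satisfy GARP. For $i\in S$, let $r_i$ count the rounds reachable from $i$ within $S$, including $i$. An arc $i\to k$ gives $r_i\ge r_k$, and a strict arc gives $r_i>r_k$. Start with the polygon $Z$, and process $S$ in increasing order of $(r_i,i)$. If $f_i$ is positive somewhere on the current polygon, cut it along $\ell_i$, give the part with $f_i\ge0$ the color $(r_i,i)$, and continue with the other part. That part always contains $\y$ in its interior. The last polygon receives the color $(n+1,0)$.

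The corners of $Z$, the endpoints of the cuts, and the answers of $S$ are at most $3n+4$ points of $V$. Triangulate each piece using all of these points that it contains. By Euler's formula, this gives a triangulation of $Z$ with at most $6n+2$ triangles. It satisfies (C1), since $\ell_i$ separates the piece of color $(r_i,i)$ from all later pieces. The rank at an interior point $\x$ of a triangle is
\[
\min\bigl(\{r_i\mid i\in S,\ f_i(\x)>0\}\cup\{n+1\}\bigr).
\]

Let $\vv$ be an answer of $S$. The rounds of $S$ with answer $\vv$ have arcs to each other, so they share one value $r$ of $r_i$. Near $\vv$, the function $f_i$ can be positive only if $f_i(\vv)\ge0$. In that case $r_i\ge r$, with equality only if $\vv\in\ell_i$. Hence, at interior points of triangles near $\vv$, the rank is at least $r$, and it exceeds $r$ exactly on
\[
W:=\bigcap\{H_i\mid i\in S,\ r_i=r,\ \vv\in\ell_i\}.
\]
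This is a planar cone with apex $\vv$ and nonempty interior. It is therefore the intersection of two of these half-planes, $H_i$ and $H_{i'}$, possibly equal. The mark $(r,i,i')$ satisfies (C2) and makes the certificate accept all rounds of $S$ with answer $\vv$.
\end{proof}

To search for a certificate, we assemble it one triangle at a time. A \emph{tile} is a colored triangle with vertices in $V$, with marks at some of its vertices, that obeys (C2). There are $n^{O(1)}$ tiles. Two tiles sharing an edge are \emph{compatible} if they obey (C1) and agree on the marks, or their absence, at both ends of that edge. A \emph{packing} is a set of tiles with disjoint interiors in which tiles sharing an edge are compatible. Its \emph{frontier} consists of the pairs (tile, edge of that tile) for which the edge neither lies on the boundary of $Z$ nor is an edge of a second tile.

A tile \emph{owns} its vertex $\vv$ if it contains $\vv+(\delta,\delta^2)$ for all small $\delta>0$. Its \emph{weight} is the number of rounds accepted through marks at vertices that it owns. In a triangulation, each interior vertex has exactly one owner. The total weight of a certificate is thus the number of rounds that it accepts.

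\begin{theorem}\label{thm:subexp}
For two questions and $n$ rounds, $\HMP(D)$ and a largest peak-oriented rationalizable set can be computed in time $n^{O(\sqrt n)}$.
\end{theorem}

\begin{proof}
Put $\tau:=6n+2$. For each candidate peak $\y$, run the following procedure.
\begin{enumerate}
\item Start with the empty packing.
\item For $s=1,\ldots,\tau$, add one tile in all possible ways to each stored packing of $s-1$ tiles. For each resulting frontier of size at most $47\sqrt\tau$, store one heaviest packing.
\item Return a heaviest stored nonempty packing whose frontier is empty.
\end{enumerate}
There are $n^{O(\sqrt n)}$ frontiers of the allowed size, which gives the running time.

The frontier of a nonempty packing determines the region that it covers. Indeed, exactly one end of a generic segment in $Z$ is covered if and only if the segment crosses an odd number of frontier edges, and a nonempty frontier names a covered tile. In particular, a nonempty packing with empty frontier covers $Z$ edge to edge. The triangles around a vertex are then connected through shared edges, so their marks agree. Hence the output is a certificate.

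It remains to show that the output is at least as heavy as any certificate with at most $\tau$ triangles. The adjacency graph of these triangles is planar and has maximum degree at most three. By \citet{lipton}, a planar graph with $s$ vertices has a set of at most $\sqrt{8s}$ vertices whose removal leaves two mutually nonadjacent parts, each of size at most $2s/3$. List this set first, followed by the two parts, each ordered recursively. At most
\[
3\sqrt{8\tau}\sum_{j\ge0}(2/3)^{j/2}<47\sqrt\tau
\]
edges leave any initial segment of the list. Thus the first $s$ tiles of the certificate always have an allowed frontier.

By induction on $s$, the procedure stores a packing of $s$ tiles with this frontier and at least the same weight. For the inductive step, note that the stored packing covers the same region and has the same tiles along the frontier. The next tile can therefore be added to it, and the new frontiers agree. By Lemma~\ref{lem:cert}, the output accepts a largest subset of $J(\y)$ that satisfies GARP. We add the rounds with $\q^i=\y$ and maximize over $\y$.
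\end{proof}

\section{Hardness with Two Questions}\label{sec:hard}

We now show that Theorem~\ref{thm:poly}(b) does not extend to interior peaks unless $\mathrm{P}=\mathrm{NP}$. For the running-time bounds, we use two standard consequences of ETH \citep{ipz}. First, 3-SAT with $K$ variables and $N$ clauses cannot be solved in time $2^{o(K+N)}$. Second, the same holds for the maximum independent set problem in graphs with $K$ vertices and $N$ edges.

\begin{theorem}\label{thm:hard}
For two questions, deciding whether $\HMP(D)$ is at least a given integer is NP-complete. Under ETH, it cannot be decided in time $2^{o(\sqrt n)}$. Both statements hold even if no answer lies on the budget line of another round, and also if the peak is prescribed to be the center of $X$.
\end{theorem}

The reduction has two steps: we build a directed graph from a formula, and then realize it by a survey. Each clause becomes a ring of rounds around the peak. Each variable becomes a layer through which all rings must pass, and setting the variable breaks the rings of the clauses that it satisfies.

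Consider a 3-SAT formula with $K\ge2$ variables and $N\ge1$ clauses, and put $T:=N+1$. There are $K+3$ \emph{layers}, indexed cyclically. The vertices of the graph $\Gamma$ are copies of the following \emph{types}. A \emph{link} $(l,b,t)$ has a layer $l$, a \emph{group} $b\in\{0,1,2,3\}$, and a \emph{level} $t\in\{0,\ldots,T\}$. A \emph{switch} $(l,b)$ has only a layer and a group.
\begin{itemize}
\item Each layer $l\in[K]$ has the \emph{floor} link $(l,0,0)$ and the \emph{ceiling} link $(l,3,T)$.
\item In layer $l\in[K]$, the groups $b=1,2$ represent the two literals of variable $l$. Group $b$ has a \emph{block} of links $(l,b,t)$: one for $t=0$, one for $t=T$, and one for each clause $t\in[N]$ that does \emph{not} contain the literal. It also has the switch $(l,b)$.
\item Layer $K+1$ has the links $(K+1,0,t)$ for $0\le t\le N$. Each layer $l\in\{K+2,K+3\}$ has the links $(l,0,t)$ for $1\le t\le T$.
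\item Links of level $0$ or $T$ have $K+1$ copies, and other links have one. A switch has one copy fewer than the total number of link copies in its block.
\end{itemize}
The arcs of $\Gamma$ are as follows.
\begin{enumerate}
\item[(A1)] For different types in one layer, $i\to k$ if and only if $b_i<b_k$, or $b_i=b_k$ and one of the two is a switch, or $b_i=b_k$ and both are links with $t_i<t_k$.
\item[(A2)] For different layers, $i\to k$ if and only if both are links, $k$ is in the layer following that of $i$, and $t_i\le t_k$.
\item[(A3)] The copies of one type are numbered $1,2,\ldots$, and each has arcs to exactly the later ones.
\end{enumerate}
Let $R$ be the total number of link copies, and note that $R>K$.

\begin{lemma}\label{lem:sat}
The formula is satisfiable if and only if some set of at least $R-K$ vertices induces an acyclic subgraph of $\Gamma$.
\end{lemma}

\begin{proof}
Take a satisfying assignment. Start with all link copies, and replace the block of each false literal by the copies of its switch. This leaves $R-K$ vertices. No group now contains both links and switches, so no cycle stays within one layer. A cycle must therefore pass through all layers, entering and leaving each at links.

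During a visit to a layer, the exit level is at least the entry level. If entry and exit are in the same group, this follows from (A1) and (A3). Otherwise, since only one block remains in the layer, the entry is the floor or the exit is the ceiling. By (A2), levels do not decrease between layers either. Hence all entries and exits on the cycle have the same level $t$. But layer $K+1$ has no link of level $T$, and layer $K+2$ has none of level $0$. For $t\in[N]$, no link of level $t$ remains in the layer of a variable that satisfies clause $t$. So there is no cycle.

Conversely, let $S$ be acyclic with $|S|\ge R-K$. Partition the vertices into \emph{cells}: one for each block together with its switch, and one for each link type outside the blocks. The \emph{deficit} of a cell is its number of link copies minus its number of vertices in $S$. A switch forms a cycle of length two with every link of its block. Deficits are therefore nonnegative, and a cell has deficit zero only if all its link copies belong to $S$. The deficits sum to at most $K$. In particular, $S$ contains a copy of every link of level $0$ or $T$ outside the blocks.

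If both blocks of a layer $l$ had deficit zero, then $S$ would contain the cycle
\begin{multline*}
(l,1,T)\to(l,2,0)\to(l+1,0,0)\to\cdots\to(K+1,0,0)\to(K+2,0,T)\\
\to(K+3,0,T)\to(1,3,T)\to\cdots\to(l-1,3,T)\to(l,1,T),
\end{multline*}
where the ceilings are omitted if $l=1$. Thus each of the first $K$ layers has a block with positive deficit. It follows that each has exactly one, and that all other cells have deficit zero. Declare true the literal of the complete block in each layer. If clause $t$ were unsatisfied, then $S$ would contain a link of level $t$ in every layer. By (A2), these links would form a cycle.
\end{proof}

\begin{lemma}\label{lem:realize}
In polynomial time, one can assign to the vertices of $\Gamma$ rounds in $X=[-3K^2,3K^2]^2$ such that:
\begin{enumerate}
\item[(i)] $\q^i$ is interior to $X$, and $a^i_jq^i_j<0$ and $|q^i_j|\ge\frac12$ for $j=1,2$;
\item[(ii)] $|q^i_1|$ and $|q^i_2|$ differ by at least $\frac12$;
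\item[(iii)] for $i\ne k$, the function $f_i(\x)=\langle\a^i,\q^i-\x\rangle$ is positive at $\q^k$ if $i\to k$ in $\Gamma$, and negative otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
We place the layers along the sides of the polygon with vertices
\[
P_l:=(3K^2-l^2,\,l)\ \text{ for }l\in[K],
\]
\[
P_{K+1}:=(-1,K+1),\qquad P_{K+2}:=(-2,-1),\qquad P_{K+3}:=(1,-2).
\]
Let $\boldsymbol d_l:=P_{l+1}-P_l$, and let $\boldsymbol\nu_l$ be its clockwise rotation by $90^\circ$. Then $\boldsymbol\nu_l=(1,2l+1)$ for $l<K$, and the last four normals are
\[
(1,2K^2+1),\qquad(-K-2,1),\qquad(-1,-3),\qquad(3,2-3K^2).
\]
The normals make one counterclockwise turn, in steps strictly between $0$ and $\pi$. Hence the polygon is strictly convex. Define
\[
h_l(\x):=\langle\boldsymbol\nu_l,\x-P_l\rangle,\qquad
g_l(\x):=\frac{\langle\boldsymbol d_l,\x-P_l\rangle}{\langle\boldsymbol d_l,\boldsymbol d_l\rangle}.
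\]
The function $h_l$ vanishes at $P_l$ and $P_{l+1}$. By integrality, it is at most $-1$ at all other vertices. Also, $g_l(P_l)=0$ and $g_l(P_{l+1})=1$.

To each type we assign a position $\xi$ and an affine function $\lambda:\R\to\R$:
\[
\begin{array}{l|c|ccc}
 & \xi & \lambda(0) & \lambda(1/2) & \lambda(1)\\ \hline
\text{link }(l,b,t) & 0 & 4bT+t & 2bT+t & t\\
\text{switch }(l,b) & 1/2 & 4bT-T & 2bT+3T/2 & 4T
\end{array}
\]
Its \emph{base point} is $P_l+\xi\boldsymbol d_l$. For a small $\eps>0$, let $\q$ be the solution of
\[
h_l(\q)=\eps\lambda(\xi)\qquad\text{and}\qquad
\begin{cases}
h_{l-1}(\q)=\eps(t+\frac12)&\text{for a link},\\
g_l(\q)=\frac12&\text{for a switch}.
\end{cases}
\]
Put $F(\x):=h_l(\x)-\eps\lambda(g_l(\x))$. Copy number $j$ of the type receives the answer $(1+j\eps^2)\q$ and the normal $-\nabla F$.

In the rest of this proof, $O(\cdot)$ hides factors bounded by a fixed polynomial in $K+N$. We take $\eps=(K+N)^{-c}$ for a sufficiently large absolute constant $c\in\mathbb N$. All data then have polynomial length.

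Each answer is within $O(\eps)$ of its base point, and $\nabla F=\boldsymbol\nu_l+O(\eps)$. The coordinates of a base point of layer $l$ have the signs of $\boldsymbol\nu_l$. Their absolute values lie in $[1,3K^2-1]$ and differ by at least $1$. For the switches of layer $K$, whose base point is $(K^2-\frac12,K+\frac12)$, this uses $K\ge2$. This proves (i) and (ii).

For (iii), let $i$ be in layer $l$. Since $g_l(\q^i)=\xi_i+O(\eps)$, we have $F_i(\q^i)=O(\eps^2)$, and so $f_i=F_i+O(\eps^2)$. There are four cases.
\begin{enumerate}
\item If $k$ is of another type in layer $l$, then
\[
f_i(\q^k)=\eps\bigl(\lambda_k(\xi_k)-\lambda_i(\xi_k)\bigr)+O(\eps^2).
\]
In both columns $\lambda(0)$ and $\lambda(1/2)$, every value in a lower group is smaller than every value in a higher group. Within a group, links are ordered by level, while the switch is the smallest at $0$ and the largest at $1/2$. This gives (A1).
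\item If $k$ is a link of layer $l+1$, then $g_l(\q^k)=1+O(\eps)$, and
\[
f_i(\q^k)=\eps\bigl(t_k+\tfrac12-\lambda_i(1)\bigr)+O(\eps^2).
\]
The leading term is positive exactly when $i$ is a link with $t_i\le t_k$.
\item For any other $k$ outside layer $l$, the base point is a vertex other than $P_l$ and $P_{l+1}$, or the midpoint of another side. Hence $f_i(\q^k)\le-\frac12+O(\eps)$. Together with case 2, this gives (A2).
\item If $i$ and $k$ are copies $j$ and $j'$ of one type, then $f_i(\q^k)=(j'-j)\eps^2\langle\nabla F,\q\rangle$ exactly. The inner product is positive by (i), which gives (A3).
\end{enumerate}
In cases 1 and 2, the coefficient of $\eps$ is a nonzero multiple of $\frac12$, so it determines the sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The problem is in NP, since we can guess a set of rounds and a candidate peak and then test GARP.

For hardness, take the rounds of Lemma~\ref{lem:realize}, and let $A$ be their number. To control the unknown peak, we adapt the padding device of \citet{hehu}. For $j\in[A]$ and each sign, add an \emph{anchor} round with answer $j\delta(1,\pm1)$ and normal $-(1,\pm1)$. Here $\delta>0$ is so small that $A\delta<\frac14$ and every function $f_i$ of Lemma~\ref{lem:realize} is negative at every anchor. Such a $\delta$ of polynomial length exists because $f_i(\mathbf 0)<0$. The resulting dataset $D$ has
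\[
n=3A=O\bigl(K(K+N)\bigr)
\]
rounds, and a translation moves $X$ to $[0,6K^2]^2$.

With peak $\mathbf 0$, every round has orientation $+$. An arc enters an anchor only from an anchor of the same sign with smaller $j$, so no anchor lies on a cycle. By Lemma~\ref{lem:realize}(ii)--(iii) and the choice of $\delta$, no answer lies on the budget line of another round.

\paragraph{Lower bound.}
If the formula is satisfiable, take the acyclic set of Lemma~\ref{lem:sat} together with all anchors. This gives
\[
\HMP(D)\ge\HM(D,\mathbf 0)\ge2A+R-K.
\]

\paragraph{Upper bound.}
Suppose that a set $S$ of at least $2A+R-K$ rounds has a peak $\y$. Since $|S|>2A$, it contains anchors of both signs. If $|y_1|,|y_2|\ge\frac12$, then $\y-\q^i$ has the signs of $\y$ for every anchor $i$. The condition $\y\in C^i$ would then give $y_1y_2>0$ for one sign and $y_1y_2<0$ for the other. Hence $\min\{|y_1|,|y_2|\}<\frac12$.

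If $i$ is not an anchor, then by Lemma~\ref{lem:realize}(i) both coordinates of every point of $O^i_-$ have absolute value at least $\frac12$. So $\y\notin O^i_-$. Every such $i\in S$ therefore has $\q^i\ne\y$ and $\sigma^i(\y)=+$. These rounds satisfy GARP and all their arcs are strict, so they form an acyclic set of at least $R-K$ vertices of $\Gamma$. By Lemma~\ref{lem:sat}, the formula is satisfiable.

\medskip
Thus satisfiability is equivalent to each of $\HMP(D)\ge2A+R-K$ and $\HM(D,\mathbf 0)\ge2A+R-K$. This proves NP-hardness. Since $\sqrt n=O(K+N)$, it also proves the bound under ETH.
\end{proof}

\section{Three or More Questions}\label{sec:three}

For any number of questions, applying the test of \citet{hehu} to every subset computes the index in time $2^n$. We show that, under ETH, the exponent must be linear from three questions onward. The three-good reduction of \citet{boodaghians} starts from planar formulas and does not give this bound, so we use a reduction of linear size from general graphs.

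\begin{theorem}\label{thm:three}
Under ETH, for each fixed $m\ge3$, $\HMP(D)$ cannot be computed in time $2^{o(n)}$.
\end{theorem}

\begin{proof}
First let $m=3$. Take a graph with vertex set $[K]$, edges numbered $1,\ldots,N$, and independence number $\alpha$. We use coordinates $(\w,z)\in\R^2\times\R$. For $u\in[K]$, let
\[
\cc_u:=(u,u^2),\qquad\phi_u(\w):=\frac{2uw_1-w_2}{u^2-\frac12},\qquad\text{so that}\qquad
\phi_u(\cc_v)=\frac{u^2-(u-v)^2}{u^2-\frac12}.
\]
Thus $\phi_u(\cc_u)>1>\phi_u(\cc_v)$ for $v\ne u$. We specify each round by its answer and a linear function $F_i$, and set $f_i:=F_i-F_i(\q^i)$.
\begin{itemize}
\item For each vertex $u$, the \emph{vertex round} $u$ has answer $(\cc_u,0)$ and $F=z$.
\item For each edge $e$ and each end $u$ of $e$, the \emph{edge round} $(u,e)$ has answer $(\delta\cc_v,e)$ and $F=z+e\phi_u(\w)$, where $v$ is the other end.
\end{itemize}
A vertex round has strict arcs to all edge rounds and non-strict arcs to the other vertex rounds. The function $f_{(u,e)}$ equals $e(\phi_u(\cc_{u'})-1)+O(\delta)$ at vertex round $u'$, and $e'-e+O(\delta)$ at edge round $(u',e')$. At the other round $(v,e)$ of the same edge, it equals $\delta e(\phi_u(\cc_u)-\phi_u(\cc_v))>0$. The hidden factors are polynomial in $K+N$. For an inverse-polynomial $\delta>0$, the arcs from $(u,e)$ therefore go exactly to $u$, to $(v,e)$, and to the edge rounds with $e'>e$. All of them are strict.

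The violating pairs are thus $\{u,(u,e)\}$ and $\{(u,e),(v,e)\}$. They form the given graph with each edge subdivided twice, which has independence number $\alpha+N$ \citep{poljak}. In a set without such pairs, every arc from an edge round leads to an edge round with larger $e$. All its cycles then consist of vertex rounds, so it satisfies GARP. Hence a largest set satisfying GARP has $\alpha+N$ rounds.

Now substitute $\w=(x_1,x_2)$ and $z=\Lambda(x_1+x_2+x_3)$, with $\Lambda$ so large that every $\nabla f_i$ is positive in all coordinates. Translate the answers into the interior of a box $X=[0,M]^3$, and let $\a^i:=-\nabla f_i$. Following \citet{hehu}, add $A:=K+2N$ anchors with answer $\mathbf 0$ and normal $(1,-1,1)$. The peak $\mathbf 0$ then rationalizes $A+\alpha+N$ rounds.

Conversely, a rationalizable set of more than $A$ rounds contains an anchor, so its peak has a zero coordinate. For every round $i$ that is not an anchor, the peak therefore lies outside $O^i_-=\{\x\in X\mid\x\ge\q^i\}$. All such rounds in the set thus have orientation $+$. Hence $\HMP(D)=A+\alpha+N$, while $n=2A=O(K+N)$. This proves the case $m=3$.

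To add a question, append a coordinate with range $[0,1]$ in which every answer equals $\frac12$ and every normal equals $1$. If $\y$ is a peak for a set of old rounds, then $(\y,\frac12)$ is a peak for the new ones. If $(\y,y')$ is a peak for a set of new rounds, then those with $\q^i\ne\y$ keep their orientations and arcs when the coordinate is deleted, so $\y$ is a peak for the old ones. Thus $\HMP(D)$ is unchanged.
\end{proof}

\section{Conclusion}

The peak-oriented Houtman--Maks index becomes NP-hard at two questions, one dimension earlier than the classical index. The cause is an interior peak: each quadrant is an easy two-good problem, but cycles through all four quadrants tie these problems together. Under ETH, a fixed number of questions leads to one of three regimes. One question is trivial. Two questions can be handled in time $2^{O(\sqrt n\log n)}$ but not $2^{o(\sqrt n)}$. Three or more can be handled in time $2^{O(n)}$ but not $2^{o(n)}$.

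Two problems remain open for two questions. The first is whether the factor $3/4$ can be improved to a polynomial-time approximation scheme. The second is whether the index stays hard for a prescribed peak when no pair of rounds violates GARP, since our switches rely on such pairs.

\end{document}
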